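# The Limits of Kernel Dependence Maximization: A Threshold at View Correlation 1/3

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how far the SSL-HSIC loss, $-\mathrm{HSIC}(Z,Y)+\gamma\sqrt{\mathrm{HSIC}(Z,Z)}$, can resist collapse while remaining sensitive to the geometry of a representation. We work at the population level, with unrestricted encoders into $\mathbb R^Q$ and kernels that are scale mixtures of Gaussians. Let $\Gamma$ be the supremum of $\mathrm{HSIC}(Z,Y)/\sqrt{\mathrm{HSIC}(Z,Z)}$, which is the weight $\gamma$ above which collapse is optimal.

For $n$-dimensional Gaussian views with correlation $\rho$, we prove a phase transition at $\rho=1/3$. Below it, $\Gamma$ is bounded independently of $n$. For fixed $\rho$ and $n\ge Q$, the inverse multiquadric kernel then gains only a constant factor over the linear kernel, whereas the Gaussian kernel gains a factor exponential in $Q$. Above it, for every such kernel and $Q=o(n)$,
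$$\Gamma=\Big(\frac{4}{27\rho(1-\rho)^2}\Big)^{n/4+o(n)}.$$
This exponent is attained by one-dimensional encoders on which linear probes for a given balanced label are asymptotically at chance. Similar encoders exist for any data admitting unit-norm features of large effective dimension with mean positive-pair cosine above $1/3$, and this constant cannot be lowered.

## 1 Introduction

A self-supervised objective should reject two kinds of useless representation. One is the constant representation. The other is a scrambled representation, which retains information about the input in a form that no simple classifier can read. Mutual information (MI) rejects the first but not the second, because it is invariant under bijections [2].

Li, Pogodin, Sutherland and Gretton [1] proposed to replace MI by the Hilbert-Schmidt Independence Criterion (HSIC) between the representation $Z$ and the image identity $Y$. Their loss is
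$$\mathcal L_\gamma=-\mathrm{HSIC}(Z,Y)+\gamma\sqrt{\mathrm{HSIC}(Z,Z)}.\tag{1}$$
They argue that it discourages collapse without further devices, and that the kernel supplies the geometry that MI lacks. They also find that nonlinear kernels outperform the linear one, and adopt the inverse multiquadric (IMQ) kernel for its heavy tail.

We ask how far these advantages extend when the encoder, the bandwidth and the shape of the kernel can all be chosen freely. An encoder beats collapse exactly when its *score*, $\mathrm{HSIC}(Z,Y)/\sqrt{\mathrm{HSIC}(Z,Z)}$, exceeds $\gamma$. If the kernel enforces geometry, a low-dimensional representation should have a bounded score, however much information is packed into it. For Gaussian views, we show that this holds when the views are weakly correlated and fails when they are strongly correlated.

Our contributions, for population losses and Gaussian scale mixture kernels, are these:

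- For Gaussian views with correlation $\rho<1/3$, we bound the score of every encoder independently of the input dimension. For $\rho>1/3$ and $Q=o(n)$, we find the exact exponential growth rate of the best score (Theorem 3.1).
- We construct scrambled one-dimensional encoders with large score for any data admitting well-spread unit-norm features with mean positive-pair cosine above $1/3$ (Theorem 3.2).
- For Gaussian views with $\rho$ bounded away from $1/3$ from below, we determine the best IMQ score up to constants. It has the same order as the best linear score (Theorem 3.3).

## 2 Background

### 2.1 Self-supervised learning

A positive pair $(X,X^+)$ consists of two views drawn independently given a random image, and $X'$ is an independent copy of $X$. An encoder is any measurable map $f$ into $\mathbb R^Q$, and $Z,Z^+,Z'$ are the encoded views. In the *Gaussian model*,
$$X=\sqrt\rho\,U+\sqrt{1-\rho}\,N,\qquad X^+=\sqrt\rho\,U+\sqrt{1-\rho}\,N^+,$$
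where $0<\rho<1$, and the image $U$ and the noises $N,N^+$ are independent $\mathcal N(0,I_n)$ vectors.

Wang and Isola [3] explain contrastive losses by alignment and uniformity. Kernel tests of uniformity are developed in [4] and compared sharply with InfoNCE in [5]. Ziyin et al. [6] give collapse conditions for linear encoders. Closest to our examples, Saunshi et al. [7] scramble representations when the augmentations of different images barely overlap. We borrow their idea of random relabeling, but make no assumption on overlap. The lower bounds for HSIC in [8, 9] concern its estimation from samples.

### 2.2 Hilbert-Schmidt Independence Criterion (HSIC)

For a kernel $k$ with feature map $\phi$, the two HSIC terms [10] in (1) are
$$\mathrm{HSIC}(Z,Y)=\mathbb E\,k(Z,Z^+)-\mathbb E\,k(Z,Z'),\qquad \mathrm{HSIC}(Z,Z)=\|\mathrm{Cov}\,\phi(Z)\|_{HS}^2 .$$
The first formula is [1, Theorem A.1], with the label kernel normalized as in that paper. We take it as the definition for an infinite population of images.

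We call $k$ *radial* if
$$k(z,z')=\int e^{-t|z-z'|^2}\,\nu(dt)$$
for a probability measure $\nu$ on $(0,\infty)$. Up to scaling and an additive constant, these are all the nonconstant continuous functions of distance that are positive definite in every dimension [11]. They include the Gaussian, Laplace and Matérn kernels, and the IMQ kernel $(1+|z-z'|^2)^{-1/2}$. The bandwidth is absorbed into the encoder.

### 2.3 Hypercontractivity and hashing

We use two classical inequalities. Nelson's hypercontractive inequality [12] states that in the Gaussian model, for $g\ge0$,
$$\mathbb E\,g(X)g(X^+)\le\big(\mathbb E\,g(X)^{1+\rho}\big)^{2/(1+\rho)}.\tag{2}$$
The Babenko–Beckner inequality [13] states that on $\mathbb R^n$, with $\hat F(\omega)=\int F(x)e^{-2\pi i\langle x,\omega\rangle}dx$,
$$\|\hat F\|_{4}^2\le(16/27)^{n/4}\,\|F\|_{4/3}^2.\tag{3}$$

Throughout, $\theta=(1-\rho)/(1+\rho)$. This exponent is familiar from locality-sensitive hashing [14–17]. In high dimension, the best partitions into $J$ equal cells keep a positive pair together with probability $J^{-\theta+o(1)}$. Our use of (2) comes from that literature.

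## 3 Limits of Kernel Dependence Maximization

Define
$$S(f)=\frac{\mathrm{HSIC}(Z,Y)}{\sqrt{\mathrm{HSIC}(Z,Z)}},\qquad \Gamma_k=\sup_{f}S(f),$$
with $S(f)=0$ when $Z$ is constant. Up to a factor independent of $f$, the score $S$ is the centered kernel alignment [18] between $Z$ and $Y$.

Since $\mathcal L_\gamma=(\gamma-S)\sqrt{\mathrm{HSIC}(Z,Z)}$, the number $\Gamma_k$ is the collapse threshold. For $\gamma>\Gamma_k$, the only global minimizers of (1) are the almost surely constant encoders. For $\gamma<\Gamma_k$, those encoders are not minimizers.

Two bounds are elementary in the Gaussian model. For the linear kernel, square-integrable encoders and $n\ge Q$, we have $\Gamma=\rho\sqrt Q$. Indeed, $\mathrm{HSIC}(Z,Y)\le\rho\operatorname{Tr}\mathrm{Cov}\,Z\le\rho\sqrt Q\,\|\mathrm{Cov}\,Z\|_F$, with equality for a coordinate projection. For any kernel, Cauchy–Schwarz against the likelihood ratio of positive to independent pairs gives $\Gamma_k\le(1-\rho^2)^{-n/2}$. We know of no earlier result that narrows this gap.

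Below, $C$ denotes an absolute constant that may change from line to line.

**Theorem 3.1.** *Consider the Gaussian model and any radial kernel $k$.*

*(a) If $\rho<1/3$, then for all $n$ and $Q$,*
$$\Gamma_k\le \frac{C\,Q}{\sqrt{1-3\rho}}\;e^{6\rho^2Q}.$$
*For the Gaussian kernel and $n\ge Q$, we have $\Gamma_k\ge e^{\rho^2Q/4}-1$.*

*(b) If $\rho>1/3$ is fixed, $n\to\infty$ and $1\le Q=o(n)$, then*
$$\frac1n\log\Gamma_k\longrightarrow \xi(\rho):=\frac14\log\frac{4}{27\rho(1-\rho)^2}>0 .$$
*Moreover, for any given balanced label $T\in\{\pm1\}$, some encoder into $\mathbb R$ has score at least $e^{(\xi(\rho)-o(1))n}$, while every linear probe on it predicts $T$ with accuracy at most $\frac12+e^{-(\xi(\rho)-o(1))n}$.*

The threshold comes from the square root in (1). Hash the input into $J$ equal cells and send the cells to distant points. The loss is then roughly $-J^{-\theta}+\gamma J^{-1/2}$, and $\theta<1/2$ exactly when $\rho>1/3$.

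Most of the proof consists in showing that arbitrary encoders and kernels obey the same threshold. The difficulty is that a kernel can act on many scales at once, and that centering can make $\mathrm{HSIC}(Z,Z)$ much smaller than $\mathbb E\,k(Z,Z')^2$. Appendix A handles the centering and Appendix B sums over scales.

Li et al. normalize $Z$ to the unit sphere. Our upper bounds cover that case for every bandwidth. Our lower bounds on the score transfer at the cost of one dimension when the bandwidth is free, because $\mathbb R^Q$ is a limit of large spheres in $\mathbb R^{Q+1}$.

### 3.1 Connection to mutual information

Any measurable injection $\mathbb R^n\to\mathbb R$ achieves $I(Z;Z^+)=\frac n2\log\frac1{1-\rho^2}$. So for every $\rho$, MI rewards packing more and more input coordinates into a single number. By Theorem 3.1, the HSIC score gives only a bounded reward for this when $\rho<1/3$. When $\rho>1/3$, its logarithm grows linearly in $n$, as MI does.

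The second phenomenon does not require Gaussian data.

**Theorem 3.2.** *Let $1/3<\lambda\le1$ and $0<\alpha<\frac{3\lambda-1}{2(1+\lambda)}$, and let $d\ge d_0(\lambda,\alpha)$. Consider any distribution of positive pairs that admits unit-norm features $F$ with*
$$\mathbb E\langle F(X),F(X^+)\rangle\ge\lambda,\qquad \mathbb E\langle F(X),F(X')\rangle^2\le 1/d .$$
*For every radial kernel and every given balanced binary label, some encoder into $\mathbb R$ has score at least $d^\alpha$ and linear probe accuracy at most $\frac12+d^{-\alpha}$.*

The second hypothesis holds, for example, for isotropic features on the unit sphere of $\mathbb R^d$. Thus the existence of a reasonably aligned and uniform representation already implies the existence of a useless one with a large score.

The constant $1/3$ cannot be lowered. In the Gaussian model, $F(x)=x/|x|$ has $d=n$ and mean cosine tending to $\rho$, yet scores stay bounded when $\rho<1/3$.

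### 3.2 Choice of kernel

**Theorem 3.3.** *In the Gaussian model with $\rho<1/3$ and $n\ge Q$,*
$$\rho\sqrt Q\;\le\;\Gamma_{\mathrm{IMQ}}\;\le\;\frac{C}{\sqrt{1-3\rho}}\;\rho\sqrt Q .$$

Linear behavior of kernel matrices is known for particular high-dimensional random data [19]. Theorem 3.3 holds although the encoder can choose the distribution of $Z$.

To interpret the bounds, fix $\rho\le1/4$ and $\gamma\ge1$, and ask how many output dimensions are needed for some encoder to beat collapse, with $n$ as large as we like.

| Kernel | Output dimension needed |
|---|---|
| Linear | $\lfloor\gamma^2/\rho^2\rfloor+1$ |
| IMQ | $\Theta(\gamma^2/\rho^2)$ |
| Gaussian | at most $4\rho^{-2}\log(1+\gamma)+1$ |
| Any radial kernel | at least $(\frac16-o(1))\,\rho^{-2}\log\gamma$, as $\gamma\to\infty$ |

Replacing IMQ by the Gaussian kernel therefore reduces the dependence on $\gamma$ exponentially, and no radial kernel improves on that by more than a constant factor as $\gamma\to\infty$. For any fixed $\gamma$ and $Q$, the IMQ loss prefers collapse once $\rho$ is small enough, even if the views share arbitrarily much information.

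## 4 Conclusions

For Gaussian views, output dimension limits the normalized kernel dependence when the correlation is below $1/3$, and fails to limit it above $1/3$. At $\rho=1/3$ and fixed $Q$, our proof gives $\Gamma_k=O(\sqrt n)$. Whether $\Gamma_k$ is bounded there remains open.

The results concern the population loss without a target network. The upper bounds apply to every architecture, while the scrambled examples use unrestricted encoders. Those examples beat collapse at very large $\gamma$ and, in the Gaussian model, attain the optimal exponent of the score. We do not claim that they minimize (1) at a fixed $\gamma$, or that gradient descent finds them.

# Appendices

## A Lower bounds on HSIC(Z, Z)

### A.1 Basic inequalities

Fix an encoder. For a bounded kernel $k$, write
$$m_+(k)=\mathbb E\,k(Z,Z^+),\quad m(k)=\mathbb E\,k(Z,Z'),\quad \|k\|^2=\mathbb E\,k(Z,Z')^2,\quad h(k)=\|\mathrm{Cov}\,\phi(Z)\|_{HS},$$
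so that $S=(m_+-m)/h$.

Let $u(z)=\mathbb E\,k(z,Z')=\langle\phi(z),\mathbb E\phi(Z)\rangle$. We have $\|\mathbb E\phi(Z)\|^2=m$ and $\|k\|^2=h^2+2\operatorname{Var}u(Z)+m^2$. Therefore
$$\operatorname{Var}u(Z)\le mh,\qquad \max(h,m)\le\|k\|\le h+m .\tag{4}$$
The views are conditionally i.i.d., so $m_+\ge m$, and hence
$$S\ge m_+/\|k\|-1.\tag{5}$$

Write $k\succeq k_1$ if $k-k_1$ is positive semidefinite. The quantity $h(k)$ is the Hilbert–Schmidt norm of the centered integral operator of $k$. So $k\succeq k_1\succeq0$ implies $h(k)\ge h(k_1)$.

**Lemma A.1.** *If $k(z,z')\succeq v(z)v(z')\big(1+\langle z,z'\rangle/\ell^2\big)$, then*
$$\mathbb E\big[v(Z)^2\,\mathbf 1\{|Z|\le2\ell,\ |Z-Z'|\ge\ell\}\big]\le20\sqrt{Q+1}\;h(k).$$

*Proof.* Rescale so that $\ell=1$, and let $F(z)=v(z)(1,z)\in\mathbb R^{Q+1}$. Then
$$h(k)\ge\|\mathrm{Cov}\,F(Z)\|_F\ge\frac{\mathbb E|F(Z)-F(Z')|^2}{2\sqrt{Q+1}}.$$
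The squared distance from $(1,z)$ to the line spanned by $(1,z')$ is
$$\frac{|(1,z)\wedge(1,z')|^2}{1+|z'|^2}\ge\frac{|z-z'|^2}{1+|z'|^2}.$$
If $|z|\le2$ and $|z-z'|\ge1$, then $|z'|\le3|z-z'|$, so this is at least $1/10$. For such pairs, $|F(z)-F(z')|^2\ge v(z)^2/10$. ∎

### A.2 Coarse and fine scales

Let $R$ be a median of $|Z-Z'|$. Averaging over $Z'$ shows that some closed ball of radius $R$ has probability at least $1/2$. Translate $Z$ so that $\mathbb P(|Z|\le R)\ge1/2$.

The event $\mathcal A=\{|Z|\le2R,\ |Z-Z'|\ge R\}$ contains $\{|Z|\le R,\ |Z'|>2R\}$. Hence
$$\tfrac12\le\mathbb P(\mathcal A)+\mathbb P(|Z|>2R)\le3\,\mathbb P(\mathcal A).\tag{6}$$

Split a radial kernel as $k=k_c+k_f$. The *coarse* part $k_c$ integrates over $t\le R^{-2}$, and the *fine* part $k_f$ over $t>R^{-2}$. If $R=0$, then $k_f=0$.

**Lemma A.2.** *$\|k_f\|\le C\sqrt Q\,h(k)$.*

*Proof.* We may assume $k_f\neq0$ and rescale so that $R=1$. In this proof, $m,h,u$ refer to $k_f$. By (4) and $h\le h(k)$, it suffices to show $m\le C\sqrt Q\,h$. So assume $h\le m/48$.

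Write $k_f=\tilde k\cdot e^{-|z-z'|^2}$, where $\tilde k=\int_{t>1}e^{-(t-1)|z-z'|^2}\nu(dt)$. The kernel $\tilde k$ decreases with distance, so
$$m(\tilde k)\le\mathbb E\big[\tilde k(Z,Z')\,\big|\,|Z-Z'|\le1\big]\le2e\,m .$$
Projecting the feature map of $\tilde k$ onto its mean gives $\tilde k(z,z')\succeq\omega(z)\omega(z')$, where
$$\omega(z)=\frac{\mathbb E\,\tilde k(z,Z')}{\sqrt{m(\tilde k)}}\ge\frac{u(z)}{\sqrt{2em}} .$$
The exponential series gives $e^{-|z-z'|^2}\succeq e^{-|z|^2}e^{-|z'|^2}(1+\langle z,z'\rangle)$. By the Schur product theorem, Lemma A.1 applies to $k_f$ with $\ell=1$ and $v(z)=\omega(z)e^{-|z|^2}$.

By (4) and Chebyshev's inequality, $\mathbb P(u(Z)<m/2)\le4h/m\le1/12$. By (6), the event $\mathcal A\cap\{u(Z)\ge m/2\}$ thus has probability at least $1/12$. On it, $v(Z)^2\ge e^{-9}m/8$. Lemma A.1 now gives $m\le C\sqrt Q\,h$. ∎

**Lemma A.3.** *In the Gaussian model, $m_+(k_c)-m(k_c)\le C(1-\rho)^{-2}\sqrt Q\,h(k)$.*

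*Proof.* Assume $k_c\ne0$, and put $\psi(\ell)=\int_{t\le R^{-2}}\min(1,t\ell^2)\,\nu(dt)$. This function is continuous and nondecreasing, with $\psi(0)=0$ and $\psi(2\ell)\le4\psi(\ell)$.

Fix $\ell>0$ with $\ell\ge R$. For every $t$,
$$e^{-t|z-z'|^2}\succeq\min(1,t\ell^2)\,e^{-t|z|^2}e^{-t|z'|^2}\big(1+\langle z,z'\rangle/\ell^2\big).$$
Let $\pi$ be the probability measure proportional to $\min(1,t\ell^2)\nu(dt)$ on the coarse scales. For any bounded functions $g_t$, the difference $\int g_t\otimes g_t\,d\pi-(\int g_t\,d\pi)^{\otimes2}$ is a covariance kernel, hence positive semidefinite. So Lemma A.1 applies with
$$v(z)=\sqrt{\psi(\ell)}\int e^{-t|z|^2}\pi(dt).$$
For $|z|\le2R$ we have $v(z)^2\ge e^{-8}\psi(\ell)$. Therefore
$$\psi(\ell)\;\mathbb P(|Z|\le2R,\ |Z-Z'|\ge\ell)\le C\sqrt Q\,h(k).$$
The probability here is at least $\frac12\mathbb P(|Z'|\ge2\ell)$. When $\ell=R>0$, it is also at least $1/6$, by (6). Use the first fact for $s\ge2R$ and the second for $s<2R$ to obtain
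$$\psi(s)\,\mathbb P(|Z|\ge s)\le K:=C\sqrt Q\,h(k)\qquad\text{for all }s>0 .$$
Hence $\mathbb P(\psi(|Z|)\ge y)\le K/y$ for all $y>0$. With $q=(1+\rho)/2<1$, integrating this tail bound gives $\mathbb E\,\psi(|Z|)^q\le K^q/(1-q)$.

Let $\phi_c$ be the feature map of $k_c$, and let $\Phi(z)=\phi_c(z)-\phi_c(0)$. Then $\|\Phi(z)\|^2\le2\psi(|z|)$. By (2),
$$m_+(k_c)-m(k_c)=\mathbb E\langle\Phi(Z),\Phi(Z^+)\rangle-\|\mathbb E\Phi(Z)\|^2\le\mathbb E\,\|\Phi(Z)\|\,\|\Phi(Z^+)\|\le2\big(\mathbb E\,\psi(|Z|)^q\big)^{1/q}.$$
The right side is at most $2K(1-q)^{-2}=8K(1-\rho)^{-2}$. ∎

Together, the two lemmas give
$$S\le C\sqrt Q\,\Big((1-\rho)^{-2}+\frac{m_+(k_f)}{\|k_f\|}\Big),\tag{7}$$
where the last term is omitted if $k_f=0$.

## B Upper bounds on the score

We work in the Gaussian model. Put
$$G(t)=\mathbb E\,e^{-t|Z-Z'|^2},\qquad G_+(t)=\mathbb E\,e^{-t|Z-Z^+|^2}.$$
We use the factorization
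$$e^{-t|z-z'|^2}=\int_{\mathbb R^Q}\varphi_w(z)\varphi_w(z')\,dw,\qquad\varphi_w(z)=(4t/\pi)^{Q/4}e^{-2t|z-w|^2}.\tag{8}$$

### B.1 A single scale

**Lemma B.1.** *For all $\rho\in(0,1)$ and $t>0$:*

*(i) $G_+(t)\le G(t)^\theta$.*

*(ii) $G_+(t)\le e^{n\xi(\rho)}\,G(t)^{1/2}$.*

*(iii) $G_+(t)\le M^n\,G(t)^{1/2+\eta}$, where $M\ge1$ and $\eta>0$ depend only on $\rho$.*

*Proof.* Let $g_w=\varphi_w\circ f$, and let $p_b$ denote the density of $\mathcal N(0,bI_n)$. By (8),
$$G_+=\int\mathbb E\,g_w(X)g_w(X^+)\,dw,\qquad G=\int\|g_w\|_{L^1(p_1)}^2dw,\qquad\int\|g_w\|^2_{L^2(p_b)}dw=1\quad\text{for all }b>0 .$$

(i) By (2) and interpolation of norms, $\mathbb E\,g_w(X)g_w(X^+)\le\|g_w\|_{L^1(p_1)}^{2\theta}\|g_w\|_{L^2(p_1)}^{2(1-\theta)}$. Integrate over $w$ and apply Hölder's inequality.

(ii) Set $b=\frac{1+\rho}{2(1-\rho)}$ and $W=p_1^{1/2}p_b^{1/4}$. Since $\frac14+\frac1{8b}=\frac1{2(1+\rho)}$, the density of $(X,X^+)$ equals $W(x)W(x')K(x-x')$, where
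$$K(y)=\Big(\frac b{2\pi}\Big)^{n/4}(1-\rho^2)^{-n/2}\exp\Big(-\frac{\rho|y|^2}{2(1-\rho^2)}\Big),\qquad\|K\|_2=\big(4\rho(1-\rho)^2\big)^{-n/4}.$$
Let $F=g_wW$. By Plancherel's theorem, Cauchy–Schwarz and (3),
$$\mathbb E\,g_w(X)g_w(X^+)=\int|\hat F|^2\hat K\le\|\hat F\|_4^2\,\|K\|_2\le e^{n\xi(\rho)}\|F\|_{4/3}^2 .$$
Since $F^{4/3}=(g_wp_1)^{2/3}(g_w^2p_b)^{1/3}$, Hölder's inequality gives $\|F\|_{4/3}^2\le\|g_w\|_{L^1(p_1)}\|g_w\|_{L^2(p_b)}$. Integrate over $w$ and apply Cauchy–Schwarz.

(iii) In one dimension, the likelihood ratio of a positive pair to an independent pair lies in $L^q$ when $(q-1)\rho<1$. Fix $q\in(2,1+1/\rho)$, and let $M$ be its $L^q$ norm. In $n$ dimensions the norm is $M^n$. The kernel takes values in $[0,1]$, so Hölder's inequality gives $G_+\le M^nG^{1-1/q}$. ∎

The next lemma uses the output dimension. It is an elementary relative of the concavity of entropy power [20].

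**Lemma B.2.** *The function $G^{-1/Q}$ is concave on $[0,\infty)$. Consequently,*
$$G(2t)\ge\big(2G(t)^{-1/Q}-1\big)^{-Q}.$$

*Proof.* Let $V,V'$ be i.i.d. in $\mathbb R^Q$, with covariance $\Sigma$ and finite fourth moments. Then
$$\mathbb E|V-V'|^4=2\,\mathbb E|V-\mathbb EV|^4+2(\operatorname{Tr}\Sigma)^2+4\operatorname{Tr}\Sigma^2\ge(1+1/Q)\big(\mathbb E|V-V'|^2\big)^2 .$$
By Jensen's inequality, the inequality between the outer terms also holds for mixtures of i.i.d. pairs. By (8), the law of $(Z,Z')$ reweighted by $e^{-t|Z-Z'|^2}/G(t)$ is such a mixture. Thus $GG''\ge(1+1/Q)(G')^2$ for $t>0$, which is the asserted concavity. The consequence follows because $G$ is continuous at $0$ and $G(0)=1$. ∎

### B.2 Summing over scales

**Lemma B.3.** *Suppose $G_+(t)\le\beta(G(t))$ for all $t$, with $\beta$ nondecreasing. Then for every nonzero finite measure $\nu$, the corresponding kernel satisfies*
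$$\frac{m_+(k)^2}{\|k\|^2}\le\sum_{j\ge1}\beta(e^{1-j})^2\,(2e^{j/Q}-1)^Q.\tag{9}$$

*Proof.* Let $I_j=\{t:e^{-j}<G(t)\le e^{1-j}\}$ and $\nu_j=\nu(I_j)$. Then $m_+(k)\le\sum_j\nu_j\beta(e^{1-j})$.

For $t,t'\in I_j$, Lemma B.2 gives $G(t+t')\ge G(2\max(t,t'))\ge(2e^{j/Q}-1)^{-Q}$. Therefore
$$\|k\|^2=\iint G(t+t')\,\nu(dt)\,\nu(dt')\ge\sum_j\nu_j^2\,(2e^{j/Q}-1)^{-Q}.$$
Cauchy–Schwarz completes the proof. ∎

*Proof of the upper bound in Theorem 3.1(a).* Here $2\theta-1=\frac{1-3\rho}{1+\rho}>0$. Take $\beta(x)=x^\theta$. With $y=e^{j/Q}$, the $j$th term of (9) is $e^{2\theta}\big(y^{-2\theta}(2y-1)\big)^Q$.

The function $y^{-2\theta}(2y-1)$ is maximized at $y=\theta/(2\theta-1)$. Writing $\delta=1-\theta<1/2$, its maximum is $e^{2\kappa}$, where
$$\kappa=-(1-\delta)\log(1-\delta)+\tfrac12(1-2\delta)\log(1-2\delta)=\sum_{i\ge2}\frac{2^{i-1}-1}{i(i-1)}\,\delta^i .$$
The ratio $\kappa/\delta^2$ increases to $2\log2$ as $\delta\uparrow1/2$. Since $\delta\le2\rho$, we get $\kappa\le6\rho^2$. So every term is at most $e^2e^{12\rho^2Q}$.

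The $j$th term is also at most $e^2\,2^Qe^{-(2\theta-1)j}$. Use the first bound for $j\le Q\log 2/(2\theta-1)$ and the second for larger $j$. The sum is then at most $CQe^{12\rho^2Q}/(1-3\rho)$. Apply this to $k_f$ in (7). ∎

*Proof of the upper bound in Theorem 3.1(b).* Let $\beta$ be the minimum of the bounds (ii) and (iii) in Lemma B.1. Since $(2e^{j/Q}-1)^Q\le2^Qe^j$, the $j$th term of (9) is at most
$$e\,2^Q\min\big(e^{2n\xi(\rho)},\ M^{2n}e^{-2\eta(j-1)}\big).$$
Use the first bound for $j-1\le n\log M/\eta$ and the second for larger $j$. We have $\xi\ge0$, because $\rho(1-\rho)^2\le4/27$, with equality only at $\rho=1/3$. So (7) gives
$$\Gamma_k\le C_\rho\sqrt{nQ}\;2^{Q/2}\,e^{n\xi(\rho)}$$
for every $\rho\in(0,1)$, with $C_\rho$ depending only on $\rho$. ∎

### B.3 The IMQ kernel

*Proof of the upper bound in Theorem 3.3.* For the IMQ kernel,
$$\nu(dt)=(\pi t)^{-1/2}e^{-t}dt,\qquad k(z,z')^2=\int_0^\infty e^{-t}e^{-t|z-z'|^2}dt .$$
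Put $L(t)=e^{-t}G(t)\le1$ and $\tau=\int_0^\infty L=\|k\|^2$. Apply Lemma B.1(i), split the integral at $\tau$, and use Hölder's inequality:
$$m_+(k)\le\int_0^\infty t^{-1/2}L(t)^\theta dt\le2\sqrt\tau+\tau^\theta\Big(\int_\tau^\infty t^{-\frac1{2(1-\theta)}}dt\Big)^{1-\theta}\le\frac{3\,\|k\|}{\sqrt{2\theta-1}}.\tag{10}$$

We first show that $S\le C\sqrt{Q/(1-3\rho)}$. If $R=0$, this follows from Lemma A.3. Otherwise let $t_0=R^{-2}$. For $t\le2t_0$ we have $G(t)\ge e^{-2}/2$. So Lemma A.2 gives
$$\nu((t_0,2t_0])\le C\,m(k_f)\le C\sqrt Q\,h(k).$$
There are two cases.

- If $t_0\ge1$, the exponential tail of $\nu$ gives $m_+(k_f)\le\nu((t_0,\infty))\le C\nu((t_0,2t_0])$. The claim follows from Lemma A.3.
- If $t_0<1$, then $\|k_c\|\le\nu((0,t_0])\le C\nu((t_0,2t_0])$. With Lemma A.2, this gives $\|k\|\le C\sqrt Q\,h(k)$. The claim follows from (10).

This proves the upper bound for $1/4\le\rho<1/3$. For smaller $\rho$, fix $f$ and expand $\phi\circ f$ in Hermite polynomials. Mehler's formula gives $\mathrm{HSIC}(Z,Y)=\sum_{j\ge1}\rho^jW_j$, where the $W_j\ge0$ do not depend on $\rho$. Nor does $h(k)$ depend on $\rho$. So the score at correlation $\rho\le1/4$ is at most $4\rho$ times the score at correlation $1/4$. ∎

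## C Constructions

### C.1 Linear encoders

*Proof of the lower bounds in Theorems 3.1(a) and 3.3.* Let $f(x)=a\,(x_1,\dots,x_Q)$.

For the kernel $e^{-|z-z'|^2/2}$,
$$m_+=\big(1+2a^2(1-\rho)\big)^{-Q/2},\qquad\|k\|=(1+4a^2)^{-Q/4}.$$
At $a^2=\frac{\rho}{2(1-\rho)}$, their ratio is $(1-\rho^2)^{-Q/4}\ge e^{\rho^2Q/4}$. Now use (5).

For the IMQ kernel, $k(z,z')=1-\frac12|z-z'|^2+O(|z-z'|^4)$ uniformly. After centering, $-\frac12|z-z'|^2$ becomes the centered linear kernel. As $a\to0$, we thus have $(m_+-m)/a^2\to\rho Q$ and $h/a^2\to\sqrt Q$. ∎

### C.2 Scrambled encoders

For a finite partition of the input space, let $p_+$ be the probability that $X$ and $X^+$ share a cell. Let $p_-$ be the probability that $X$ and $X'$ share a cell. We call $r=p_+/\sqrt{p_-}$ the *ratio* of the partition.

**Lemma C.1.** *Given a partition with ratio $r$, a radial kernel and a balanced label $T$, some encoder into $\mathbb R$ has score at least $r-2$ and linear probe accuracy at most $\frac12+4/r$.*

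*Proof.* Let $A_i$ be the cells, and put $c_i=\mathbb E[T\,\mathbf 1\{X\in A_i\}]$. Then $\sum_ic_i=0$ and $\sum_ic_i^2\le p_-$. Draw positions $\zeta_i$ independently and uniformly from $[0,1]$, and set
$$\Delta(s)=\sum_ic_i\mathbf 1\{\zeta_i\le s\}=\sum_ic_i\big(\mathbf 1\{\zeta_i\le s\}-s\big),\qquad s\in[0,1].$$
Symmetrize with independent signs $\epsilon_i$, and apply Doob's $L^2$ inequality conditionally on the positions:
$$\mathbb E\sup_s|\Delta(s)|\le2\,\mathbb E\sup_s\Big|\sum_i\epsilon_ic_i\mathbf 1\{\zeta_i\le s\}\Big|\le4\sqrt{p_-}\le4/r .$$
Fix distinct positions with $\sup|\Delta|\le4/r$, and let $f=a\zeta_i$ on $A_i$, where $a>0$.

A linear probe on $\mathbb R$ is a threshold rule, so its accuracy is at most $\frac12+\sup|\Delta|$. A radial kernel vanishes at infinity, so $m_+\to p_+$ and $\|k\|^2\to p_-$ as $a\to\infty$. By (5), the score exceeds $r-2$ for large $a$. ∎

### C.3 Partitions with the optimal exponent

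*Proof of the remaining claims in Theorem 3.1(b).* By Lemma C.1, it suffices to find partitions with ratio at least $e^{(\xi(\rho)-o(1))n}$. We use the decoding regions of a random code for the Gaussian channel, following Shannon [21]. Set
$$b=\frac{1+\rho}{2(1-\rho)},\qquad s=\frac{3(1-\rho^2)}{8\rho}.$$
Then $b/s=\frac{4\rho}{3(1-\rho)^2}$, which exceeds $1$ because $\rho>1/3$.

Fix a small $\varepsilon>0$, and let $J=\lfloor(b/s)^{n/2}e^{-2\varepsilon n}\rfloor$. Draw codewords $w_1,\dots,w_J$ independently from $\mathcal N(0,(b-s)I_n)$. Define
$$B_i=\{x:\ |x|^2\ge(1-\varepsilon)bn,\ \ |x-w_i|^2\le(1+\varepsilon)sn\},\qquad A_i=B_i\setminus\bigcup_{j\ne i}B_j .$$

*Independent pairs.* Integrating the density of $\mathcal N(w_i,sI_n)$ over $B_i$ shows that $\operatorname{vol}B_i\le(2\pi s)^{n/2}e^{(1+\varepsilon)n/2}$. Hence, for every codebook,
$$\int_{B_i}p_1\le\mu:=\exp\Big(\frac n2\big[\log s+1-b+\varepsilon(1+b)\big]\Big),\qquad\int_{B_i}p_b\le(s/b)^{n/2}e^{\varepsilon n}.\tag{11}$$
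Complete $A_1,\dots,A_J$ to a finite partition by cutting their complement into cells of sufficiently small probability. Then $p_-\le2J\mu^2$.

*Positive pairs.* Fix $i$. Let $(V,V^+)$ be independent of the codebook, with i.i.d. centered Gaussian coordinate pairs of variance $s$ and correlation $1/3$. Put $\tilde X=w_i+V$ and $\tilde X^+=w_i+V^+$.

By the law of large numbers, both points lie in $B_i$ with probability $1-o(1)$. Each has density $p_b$ and is independent of the other codewords. By (11) and a union bound, each lies in $\bigcup_{j\ne i}B_j$ with probability at most $e^{-\varepsilon n}$. So both lie in $A_i$ with probability $1-o(1)$.

Consider the log-likelihood ratio of the law of $(\tilde X,\tilde X^+)$ given $w_i$ to the law of $(X,X^+)$, evaluated at $(\tilde X,\tilde X^+)$. It is a sum of $n$ i.i.d. integrable terms with mean
$$D=\frac12\log\frac{9(1-\rho^2)}{8s^2}-1+\frac b{1+\rho}+\frac{2\rho s}{3(1-\rho^2)}=\frac12\log\frac{9(1-\rho^2)}{8s^2}+\frac b{1+\rho}-\frac34 .$$
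It is therefore at most $n(D+\varepsilon)$ with probability $1-o(1)$. Changing measure gives
$$\mathbb E_w\,\mathbb P(X,X^+\in A_i)\ge(1-o(1))\,e^{-n(D+\varepsilon)}.$$
Summing over $i$ shows that, for large $n$, some codebook has $p_+\ge\frac12Je^{-n(D+\varepsilon)}$.

*The ratio.* For this codebook,
$$\frac1n\log r\ge\frac14\log\frac bs-D-\frac12(\log s+1-b)-O_\rho(\varepsilon)-o(1).$$
Apart from the error terms, the terms without logarithms sum to $\frac14-\frac{b(1-\rho)}{2(1+\rho)}=0$. The logarithms sum to
$$\frac14\log\frac{64\,bs}{81(1-\rho^2)^2}=\frac14\log\frac4{27\rho(1-\rho)^2}=\xi(\rho).$$
Letting $\varepsilon\to0$ completes the proof. ∎

### C.4 General data

*Proof of Theorem 3.2.* We apply the Gaussian partition of [17] to $F$. Choose $\lambda'\in(1/3,\lambda)$ with $\alpha<\frac12-\frac{1-\lambda'}{1+\lambda'}$.

Let $a$ be the point that a standard normal variable exceeds with probability $1/d$, so that $a^2=(2+o(1))\log d$. Draw independent standard Gaussian vectors $g_1,g_2,\dots$, and assign $x$ to the first $i$ with $\langle g_i,F(x)\rangle\ge a$.

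Let $P_s$ be the probability that two standard normal variables with correlation $s$ both exceed $a$. Two inputs whose features have inner product $s$ share a cell with probability $P_s/(2/d-P_s)$. This lies between $dP_s/2$ and $dP_s$.

By Mehler's formula, $P_s=\sum_{j\ge0}c_j^2s^j$, where $c_0=1/d$, $c_1=(2\pi)^{-1/2}e^{-a^2/2}\le Ca/d$ and $\sum_jc_j^2=1/d$. Hence
$$dP_s\le\frac1d+\frac{Ca^2|s|}{d}+s^2 .$$
For independent views, $\mathbb E s^2\le1/d$ and so $\mathbb E|s|\le d^{-1/2}$. It follows that $\mathbb E\,p_-\le C/d$.

A positive pair has $s\ge\lambda'$ with probability at least $\lambda-\lambda'$. For such $s$, the series gives $P_s\ge P_{\lambda'}$. Integrating the bivariate normal density over $[a,a+1]^2$ gives $P_{\lambda'}\ge d^{-2/(1+\lambda')-o(1)}$. Thus $\mathbb E\,p_+\ge d^{-\frac{1-\lambda'}{1+\lambda'}-o(1)}$.

Some realization of the partition therefore has
$$\frac{p_+}{\sqrt{p_-}}\ge\frac{\mathbb E\,p_+}{\sqrt{\mathbb E\,p_-}}\ge d^{\frac12-\frac{1-\lambda'}{1+\lambda'}-o(1)},$$
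where the $o(1)$ term does not depend on the data distribution. Merging all cells beyond a large index makes the partition finite and changes this ratio arbitrarily little. The exponent exceeds $\alpha$, so Lemma C.1 gives both claims for $d\ge d_0(\lambda,\alpha)$. ∎
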